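# A short proof for supply facility and input/output point location among rectangular barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A floor contains $n$ fixed, axis-parallel rectangular demand facilities with nonnegative weights. One supply facility is to be placed, either a point or an axis-parallel rectangle of given dimensions, and an input/output (I/O) point is to be chosen on every facility. Travel is rectilinear and may not pass through a facility. Wang, Bhadury and Nagi gave $O(n^6)$ algorithms for minimizing the total weighted distance. This paper derives polynomial solvability of all their versions from one short perturbation lemma. The resulting running times are $O(n^3\log n)$ for a supply point and $O(n^5\log n)$ for a supply rectangle. An example shows that their candidate set for the rectangle can miss the optimum, and the lemma supplies a correct one.

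**Scope and purpose**

A planner adding a supply center to a shop floor must decide where it stands, where material is picked up and dropped off, and which routes are used. Earlier analyses take up these decisions one at a time. Treating them as a single drawing, whose parts can be slid sideways, reduces the problem to routine shortest path computations.

**Keywords:** Minisum location, Barriers, I/O points, Rectilinear metric, Finite dominating set

## 1. Introduction

Machines on a shop floor both generate demand and obstruct travel, so location models for layout design must allow for barriers. Larson and Li [1] studied shortest rectilinear paths around barriers, and Larson and Sadiq [2] reduced the associated minisum problem to finitely many candidate points. Savas et al. [3] let the new facility occupy space and act as a barrier itself. That line of work has been continued by Date et al. [4] and, for several new facilities, by Date and Nagi [5].

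Wang, Bhadury and Nagi [6] made the I/O points of the demand facilities decision variables as well. Their main result is that the problem can be solved in $O(n^4)$ time for a fixed supply point, and in $O(n^6)$ time for a movable supply point or a supply rectangle. The argument has four parts:

- a case analysis over cells, for the I/O points;
- a visibility network justified by two theorems of [1], for the paths;
- a concavity argument, for the supply point;
- three properties quoted from [3], for the supply rectangle.

This paper replaces all four by one lemma. Instead of studying distance as a function of location, we perturb the supply facility, the I/O points and the paths together. The cost is then affine in the perturbation, so we need to know nothing about the shape of shortest paths. The only outside result used is Dijkstra's algorithm [7]: with a binary heap, it finds shortest paths from a set of sources in $O(m\log m)$ time in a network with at most $m$ nodes and edges and nonnegative lengths [8]. The proof also corrects the candidate set used in [6] for the rectangle.

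The underlying ideas are classical. Sliding segments onto a grid goes back to Hanan [9]. It was carried over to obstacles and other variants of the Steiner problem by Ganley and Cohoon [10] and Zachariasen [11]. Agarwal et al. [12] push the paths of two square robots onto a grid that includes offset lines. Moving touching pieces as a unit, and pushing everything left and down, are familiar from layout compaction [13] and stock cutting [14]. The contribution here is to show that one such step handles the whole model of [6], including the movable barrier.

Section 2 states the model and the theorem, and Section 3 proves the lemma. Sections 4 and 5 give the algorithms for a supply point and a supply rectangle, respectively. Section 6 concludes.

## 2. Problem formulation

A *box* is a set $[a,b]\times[c,d]$ with $a\le b$ and $c\le d$. Points and axis-parallel segments are therefore boxes. The *vertical sides* of the box are $\{a\}\times[c,d]$ and $\{b\}\times[c,d]$, which may coincide, and horizontal sides are defined likewise. The box is *separated* from $[a',b']\times[c',d']$ if

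$$b\le a'\quad\text{or}\quad b'\le a\quad\text{or}\quad d\le c'\quad\text{or}\quad d'\le c.$$

Being separated from a box with nonempty interior means missing that interior. A point is separated from every axis-parallel segment, so it obstructs nothing.

The data are:

- a box $L$, the layout;
- demand facilities $F_1,\dots,F_n\subseteq L$, which are boxes with nonempty, pairwise disjoint interiors, and their weights $w_i\ge0$;
- a placement region $R$, which is either $L$ or a box in $L$ separated from every demand facility;
- the width $u_0$ and height $v_0$ of the supply facility, both zero (a *supply point*) or both positive (a *supply rectangle*).

We call $L,R,F_1,\dots,F_n$ the *fixed boxes*. A supply point with prescribed location is the case in which $R$ is a single point.

A *plan* consists of a $u_0\times v_0$ box $F_0$, I/O points $X_0,\dots,X_n$, and paths $P_i$ from $X_0$ to $X_i$ for $i=1,\dots,n$. Each path is a finite, nonempty sequence of horizontal and vertical segments, possibly of length zero. We require that

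(a) $F_0$ is contained in $R$ and separated from $F_1,\dots,F_n$;

(b) every path segment is contained in $L$ and separated from $F_0,\dots,F_n$;

(c) $X_i$ is contained in $F_i$ for $i=0,\dots,n$.

By (b) and (c), each I/O point lies on the perimeter of its facility. The problem is to find a plan of least cost

$$\sum_{i=1}^n w_i\,\operatorname{length}(P_i).$$

This is the model of [6] with the paths made explicit. As there, a path may run along any perimeter. Confining paths to $L$ loses nothing. Indeed, the nearest-point map onto a box is nondecreasing in each coordinate, so it preserves containment and separation, and it lengthens no segment.

Extend a side of a fixed box, or of $F_0$, in both directions as far as possible without leaving $L$ or entering the interior of a demand facility. The result is a *traversal line* of that box. These are the node traversal lines of [6], with touching collinear pieces joined. Call a plan *aligned* if

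(i) some vertical side of $F_0$ lies on a vertical traversal line of a fixed box, and some horizontal side of $F_0$ lies on a horizontal one;

(ii) every end of a path segment, and so every I/O point, lies on a vertical and on a horizontal traversal line, each belonging to a fixed box or to $F_0$.

**Theorem.** *If a plan exists, then an optimal plan exists and can be taken to be aligned. An optimal plan can be found, or infeasibility detected, in $O(n^3\log n)$ time for a supply point, fixed or movable, and in $O(n^5\log n)$ time for a supply rectangle.*

As in [6], time counts arithmetic operations and comparisons.

## 3. Candidate locations for the supply facility and the I/O points

All the geometry is contained in the following lemma.

**Lemma 1.** *For every plan there is an aligned plan of no greater cost.*

**Proof.** Consider the plans that have the same number of segments in each path as the given plan, with the same directions. Describe each by the coordinates of the vertices of $F_0$ and of the segment ends. These vectors form a nonempty compact set, because (a)–(c) are closed conditions and $L$ is bounded. Choose a cheapest plan in this set, and among the cheapest, one with the least sum of coordinates. We show that it is aligned. By symmetry it suffices to prove the vertical halves of (i) and (ii).

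Take the union of the vertical sides of the fixed boxes, of $F_0$, of the path segments and of the I/O points. Call its connected components *posts*. A post is a vertical segment in $L$, possibly a point, that misses the interior of every demand facility. Every segment end lies on a post. Call a nonempty set of posts *loose* if it covers no vertical side of a fixed box, and covers either both vertical sides of $F_0$ or neither.

Suppose a loose set exists. Shift its posts horizontally by $t$, together with the sides and segment ends lying on them. The fixed boxes do not move, $F_0$ keeps its size, and the paths remain connected, with the same directions.

Each requirement in (a)–(c) concerns two boxes. If their projections on the $y$-axis are disjoint, the requirement is separation, and it still holds. If the projections meet, compare a vertical side of one box with a vertical side of the other. Sides with equal abscissae intersect, so they lie on one post and their abscissae remain equal. Sides with unequal abscissae keep their order when $|t|$ is small. No ordinate changes, so containment and separation are preserved. Hence we have a plan for all small $t$ of either sign.

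The ends of each segment also keep their order, so the cost is an affine function of $t$ near $0$. It has a minimum at $0$ and is therefore constant. A small negative $t$ now gives a cheapest plan with a smaller sum of coordinates, a contradiction.

Thus no set of posts is loose. Applied to the one or two posts carrying the vertical sides of $F_0$, this shows that one of them contains a vertical side of a fixed box. Applied to a single post, it shows that every post contains a vertical side of a fixed box or of $F_0$. A post containing such a side lies on the traversal line of that side, which gives (i) and (ii). ∎

For a supply point, the candidate sets of [6] can be read off. By (i), $X_0$ is a crossing of traversal lines of fixed boxes, that is, a corner of one of the cells into which they cut $R$. This is Lemma 5 of [6]. By (ii), an I/O point $X_i$ that is not a vertex of $F_i$ lies on a traversal line perpendicular to its side of $F_i$, and that line must end at $X_i$. This is Lemma 1 of [6].

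If moreover $R=L$, the lines of the demand facilities alone suffice for $X_0$. To see this, first apply the nearest-point map onto the smallest box containing the demand facilities, and use that box as $L$ and $R$. Its sides lie on traversal lines of demand facilities.

## 4. Solution procedure for a supply point

We first give a procedure for a prescribed placement of $F_0$, of any size. Let $S$ and $T$ be the sets of abscissae and ordinates of the vertices of the fixed boxes. Each has at most $2n+4$ elements.

For a placement $F_0=[a,a+u_0]\times[c,c+v_0]$ satisfying (a), define a network $N(F_0)$ on the nodes

$$\bigl(S\cup\{a,a+u_0\}\bigr)\times\bigl(T\cup\{c,c+v_0\}\bigr).$$

Join consecutive nodes of each row and each column by the segment between them, with its length as edge length. Then delete every node and edge that is not separated from all of $F_0,\dots,F_n$.

**Algorithm 1.**

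*Step 1:* Construct $N(F_0)$.

*Step 2:* For $i=1,\dots,n$, run Dijkstra's algorithm with the nodes in $F_i$ as sources. Let $D_i(X)$ be the distance obtained for node $X$.

*Step 3:* Among the nodes $X\in F_0$ reached in all $n$ runs, if there are any, choose as $X_0$ one minimizing $\sum_i w_iD_i(X)$. Return the corresponding shortest paths $P_i$, and take their ends in $F_i$ as the points $X_i$.

**Lemma 2.** *Algorithm 1 takes $O(n^3\log n)$ time, and its output is a plan. If there is an aligned plan with placement $F_0$, the algorithm returns a plan of no greater cost.*

**Proof.** Every walk in $N(F_0)$ satisfies (b), so the output is a plan. Conversely, by (ii), the segments of an aligned plan end at nodes, and by (b) no node or edge on them is deleted. Its paths are therefore walks in $N(F_0)$ from a node in $F_0$ to nodes in the $F_i$. Steps 2 and 3 minimize the cost over all such systems of walks.

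There are $O(n^2)$ nodes and edges. Testing each against all facilities takes $O(n^3)$ time, the $n$ runs of Step 2 take $O(n^3\log n)$, and Step 3 takes $O(n^3)$. ∎

Now let $F_0$ be a point. By (i), an aligned plan puts it in $(S\times T)\cap R$. Such a point adds no coordinate and obstructs nothing, so all these placements have the same network. We may therefore perform Steps 1 and 2 once, and let $X$ range in Step 3 over all nodes in $R$. Each of these nodes satisfies (a).

By Lemmas 1 and 2, if any plan exists, the output costs no more than any plan. It is thus optimal, and it is found in $O(n^3\log n)$ time. Applying Lemma 1 to it gives an aligned optimal plan. This proves the theorem for a supply point, fixed or movable.

## 5. Solution procedure for a supply rectangle

By (i), an aligned plan has $a\in S$ or $a+u_0\in S$, and likewise $c\in T$ or $c+v_0\in T$. It is enough to try these placements.

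**Algorithm 2.**

*Step 1:* List the placements with $a\in S\cup(S-u_0)$ and $c\in T\cup(T-v_0)$ that satisfy (a).

*Step 2:* Apply Algorithm 1 to each and return the cheapest plan found. If none is found, report infeasibility.

If any plan exists, Lemmas 1 and 2 again show that the output is optimal, and Lemma 1 then gives an aligned optimal plan. At most $(4n+8)^2$ placements are examined, so the time is $O(n^5\log n)$. This completes the proof of the theorem. ∎

The traversal lines of $F_0$ cannot be dropped from (ii). Algorithm 2 of [6] does drop them, since it seeks $X_0$ only among the crossings of traversal lines of the demand facilities. The following example shows that this can miss the optimum. It concerns the rule as used in [6], and makes no claim about the results of [3].

**Example.** Let $L=R=[0,4]\times[0,7]$, $u_0=1$ and $v_0=7$, with unit weights and

$$F_1=[0,1]\times[0,1],\qquad F_2=[0,1]\times[6,7],\qquad F_3=[3,4]\times[3,4].$$

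The feasible placements are $[a,a+1]\times[0,7]$ with $1\le a\le2$. A path can pass $F_0$ only along its top or bottom. For $a=1$ and $X_0=(2,3)$, the distances to $F_1,F_2,F_3$ are $4,5,1$, for a cost of $10$.

Suppose instead that $X_0$ is a crossing of traversal lines of fixed boxes. Its abscissa is then $1$, forcing $a=1$, or $3$, forcing $a=2$. By the symmetry $y\mapsto7-y$, we may take its ordinate to be $0$, $1$ or $3$. The six cases are as follows.

| $X_0$ | $(1,0)$ | $(1,1)$ | $(1,3)$ | $(3,0)$ | $(3,1)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| Distances to $F_1,F_2,F_3$ | 0, 6, 5 | 0, 5, 6 | 2, 3, 8 | 2, 8, 3 | 3, 8, 2 | 5, 6, 0 |
| Cost | 11 | 11 | 13 | 13 | 13 | 11 |

Every such plan costs at least $11$, so none is optimal. The polynomial bound asserted in [6] nevertheless holds, by the theorem above.

## 6. Conclusion

One sliding argument yields the candidate placements, the candidate I/O points and the routing network for every version of the model of Wang, Bhadury and Nagi. A supply rectangle needs only one precaution beyond a supply point: its opposite sides must move together. The algorithms were chosen for ease of verification, and their running times are not claimed to be best possible. Two questions for further work are how much computation can be shared among the placements in Algorithm 2, and whether the argument also shortens the analysis of several new facilities in [5].

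## References

[1] R.C. Larson and V.O.K. Li, Finding minimum rectilinear distance paths in the presence of barriers. *Networks* **11** (1981), pp. 285–304.

[2] R.C. Larson and G. Sadiq, Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research* **31** (1983), pp. 652–669.

[3] S. Savas, R. Batta and R. Nagi, Finite-size facility placement in the presence of barriers to rectilinear travel. *Operations Research* **50** (2002), pp. 1018–1031.

[4] K. Date, S. Makked and R. Nagi, Dominance rules for the optimal placement of a finite-size facility in an existing layout. *Computers & Operations Research* **51** (2014), pp. 182–189.

[5] K. Date and R. Nagi, Optimal placement of multiple finite-size rectangular facilities in an existing layout. *International Journal of Production Research* **62** (2024), pp. 7–23.

[6] S.-J. Wang, J. Bhadury and R. Nagi, Supply facility and input/output point locations in the presence of barriers. *Computers & Operations Research* **29** (2002), pp. 685–699.

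[7] E.W. Dijkstra, A note on two problems in connexion with graphs. *Numerische Mathematik* **1** (1959), pp. 269–271.

[8] T.H. Cormen, C.E. Leiserson, R.L. Rivest and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.

[9] M. Hanan, On Steiner's problem with rectilinear distance. *SIAM Journal on Applied Mathematics* **14** (1966), pp. 255–265.

[10] J.L. Ganley and J.P. Cohoon, Routing a multi-terminal critical net: Steiner tree construction in the presence of obstacles. *Proceedings of the IEEE International Symposium on Circuits and Systems*, 1994.

[11] M. Zachariasen, A catalog of Hanan grid problems. *Networks* **38** (2001), pp. 76–83.

[12] P.K. Agarwal, M. de Berg, B. Holmgren, A. Steiger and M. Struijs, Optimal motion planning for two square robots in a rectilinear environment. arXiv:2601.19147, 2026.

[13] T. Lengauer, *Combinatorial Algorithms for Integrated Circuit Layout*. Wiley–Teubner, 1990.

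[14] J.C. Herz, Recursive computational procedure for two-dimensional stock cutting. *IBM Journal of Research and Development* **16** (1972), pp. 462–469.
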